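\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\SEM}{\mathrm{SEM}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}

\title{A Short Proof of the Generalization Theorem\\ for Simplicial Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial Embeddings (SEM) normalize a representation by applying a softmax to each of $L$ blocks of $V$ coordinates. \citet{lavoie} bound the generalization gap of a classifier trained on such a representation. They show that the expressivity term of the bound vanishes with the temperature and is always smaller than its unnormalized counterpart. We give a proof of their full theorem that fits on one page and cites only Hoeffding's inequality. Both claims about the softmax follow from a one-line estimate for two probability vectors that peak at the same coordinate. The proof also halves the constant in the sampling term and improves the separation between the two models from $\frac34(V-1)$ to $V-1$.
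\end{abstract}

\section{Introduction}

A representation learned by self-supervision is usually judged by the classifiers that can be fitted on top of it. \citet{lavoie} found that these classifiers become more accurate when the representation is mapped into a product of simplices, and they support this finding with a theorem. The theorem groups representations into cells, according to the position of the largest entry in each block. It bounds the generalization gap in terms of the diameter of a cell, and it asserts that the softmax makes this diameter small.

The original proof has six lemmas. The first three bound the gap through conditional expectations and a multinomial concentration inequality. The fourth bounds the range of every softmax coordinate over a cell, and adds up the squared ranges to obtain an expression with four fractions of exponentials. The fifth takes a limit of this expression, and the sixth bounds it uniformly in the temperature. Treating the coordinates separately ignores that they cannot all be large at once. As a result, the uniform bound on the squared diameter is $(1-1/V)^2+(V-1)/4$, which grows with $V$.

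In this work, we expand the squared distance instead. If two probability vectors $p,p'$ are both largest at coordinate $i$, then
\begin{equation}\label{eq:idea}
\|p-p'\|_2^2\;\le\;p_i+p_i'-2p_ip_i'\;\le\;1-p_ip_i'.
\end{equation}
The right side is at most $1$ at every temperature, and it tends to $0$ as the softmax sharpens. These are the two facts that the theorem needs, and only the largest coordinate has to be estimated. We also shorten the statistical half of the proof: rounding the loss down to its infimum on each cell reduces the decomposition of the gap to one line.

\section{Related work}

Bounding the gap by the variation of the loss over a fixed partition is the algorithmic robustness method of \citet{xu}, later refined by \citet{kawaguchi} and \citet{than}. Once the variation on a cell is bounded, the first claim of the theorem is an instance of that method. Our Lemma~\ref{lem:gap} is a one-sided version of Xu and Mannor's bound, and we prove it in full. Their proof, like that of \citet{lavoie}, passes through the conditional mean and the sample average of the loss on each cell, and then invokes the Bretagnolle--Huber--Carol inequality. We need neither average. The union bound over sets of cells that we use is the standard way to prove such multinomial inequalities \citep{weissman}, and it also appears in Xu and Mannor's treatment of Markov chains.

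Closest to our work is the original proof, which is the only proof of the whole theorem that we know of. We keep its partition, its use of the Lipschitz assumption, and its idea of shifting a vector along $(1,\dots,1)$ to bound the baseline diameter from below. Our main contribution is to replace its analysis of the softmax by~\eqref{eq:idea}. The ingredients are classical. The inequality $\sum_jp_j^2\le\max_jp_j$ is familiar from bounds on the Bayes error \citep[e.g.,][Lemma~1]{sekeh}, and the lower bound on the top softmax weight under a margin is routine \citep[e.g.,][Lemma~E.6]{wu}.

\section{Simplicial Embeddings}

For a temperature $\tau>0$ and $q\in\mathbb{R}^V$, write
\[
\sigma_\tau(q)_j=\frac{e^{q_j/\tau}}{\sum_{k=1}^Ve^{q_k/\tau}},\qquad j\in[V]=\{1,\dots,V\}.
\]
A representation is a matrix $z\in\Zcal=[-1,1]^{L\times V}$. Its simplicial embedding $\sigma_\tau(z)$ is obtained by applying $\sigma_\tau$ to every row.

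\subsection{Expressivity of a representation}

Given a margin $\Delta>0$, the rows in which coordinate $i$ leads by that margin form the set
\[
Q_i=\{q\in[-1,1]^V:\ q_i\ge q_j+\Delta\ \text{ for all } j\ne i\}.
\]
Expressivity is the squared diameter of these sets, before or after normalization:
\[
\varphi_{\base}=\max_{i\in[V]}\,\sup_{q,q'\in Q_i}\|q-q'\|_2^2,
\qquad
\varphi_{\SEM(\tau)}=\max_{i\in[V]}\,\sup_{q,q'\in Q_i}\|\sigma_\tau(q)-\sigma_\tau(q')\|_2^2 .
\]

\subsection{Generalization of the downstream classifier}

\textbf{Notation.} The sample $S=(z^{(i)},y^{(i)})_{i=1}^n$ consists of independent draws from a distribution $P$ on $\Zcal\times\Ycal$, where $\Ycal$ is a finite set of classes. Two models are fitted to $S$: a baseline $f^S_{\base}$, which reads $z$, and a model $f^S_{\SEM(\tau)}$, which reads $\sigma_\tau(z)$. For $f=f^S_{\base}$ we let $\sigma_f$ be the identity and $\varphi_f=\varphi_{\base}$. For $f=f^S_{\SEM(\tau)}$ we let $\sigma_f=\sigma_\tau$ and $\varphi_f=\varphi_{\SEM(\tau)}$. The loss is denoted by $l$.

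\medskip\noindent
\textbf{Assumptions.} We work under the three assumptions of \citet{lavoie}. In the first two, $f$ is either fitted model, and $z,z'\in\Zcal$ and $y\in\Ycal$ are arbitrary.
\begin{itemize}
\item[(A1)] The loss is bounded: $0\le l(f(z),y)\le B$ for a constant $B>0$.
\item[(A2)] The loss is Lipschitz in the classifier's input: $|l(f(z),y)-l(f(z'),y)|\le R\,\|\sigma_f(z)-\sigma_f(z')\|_F$, where $R$ may depend on $S$.
\item[(A3)] For some $\Delta>0$, every row of a representation drawn from $P$ lies in $Q_1\cup\dots\cup Q_V$.
\end{itemize}
Assumption (A3) remains true when $\Delta$ is decreased, so we fix $\Delta\le1$. Section~\ref{sec:margin} explains why our treatment of $\Delta$ agrees with the original one.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $V\ge2$, $0<\delta\le1$ and $c=B\sqrt{|\Ycal|V^L/2}$. With probability at least $1-\delta$, both models $f\in\{f^S_{\SEM(\tau)},f^S_{\base}\}$ satisfy
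\[
\EE_{z,y}[l(f(z),y)]\le\frac1n\sum_{i=1}^nl(f(z^{(i)}),y^{(i)})+R\sqrt{L\varphi_f}+c\sqrt{\frac{\ln(2/\delta)}{n}}.
\]
Furthermore, $\varphi_{\SEM(\tau)}\to0$ as $\tau\to0$, and for every $\tau>0$,
\[
\varphi_{\SEM(\tau)}-\varphi_{\base}\le1-V\le\tfrac34(1-V)<0 .
\]
\end{restatable}

The proof is in Appendix~\ref{sec:proof}. The statement contains Theorem~1 of \citet{lavoie}, which asks for a constant $c$ independent of $n$, $f$, $\delta$, $\tau$, $S$ and the hypothesis space. Their proof gives $c=B\sqrt{2|\Ycal|V^L}$, twice our value, and gives $\frac34(1-V)$ in the comparison. In both proofs $c$ is exponential in $L$, so the bound is numerically informative only for very large samples.

\section{Analysis of the margin}\label{sec:margin}

The original proof uses two conventions about $\Delta$ that its statement leaves implicit. We discuss them here, together with the rate of convergence. The proof of Theorem~\ref{thm:main} does not depend on this section.

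\medskip\noindent
\textbf{The margin is needed in the definition of $\varphi_{\SEM(\tau)}$.} \citet{lavoie} introduce $Q_i$ without a margin, and impose the margin on its elements in the proof of their Lemma~4. The limit in the theorem would be false otherwise. Indeed, let $e_1=(1,0,\dots,0)$ and $u=(1/V,\dots,1/V)$. Taking $q=e_1$ and $q'=\eta e_1$ with $\eta\downarrow0$ would give $\varphi_{\SEM(\tau)}\ge\|\sigma_\tau(e_1)-u\|_2^2$, which tends to $1-1/V$ as $\tau\to0$.

\medskip\noindent
\textbf{The normalization $\Delta\le1$ is shared by both proofs.} Their Lemma~6 uses it through the inequality $(2-\Delta)^2\ge1$. Some such normalization is necessary, because at $\Delta=2$ each $Q_i$ is a point and both diameters vanish. We use it only to show that $\varphi_{\base}\ge V$. If one prefers to define $\varphi_{\base}$ without a margin, then this quantity can only increase, and our proof applies unchanged with no normalization of $\Delta$.

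\medskip\noindent
\textbf{The original exponential rate is easy to recover.} The theorem asserts no rate. For fixed $V$, our Lemma~\ref{lem:diam} gives $O(e^{-\Delta/\tau})$, whereas their Lemma~4 gives $O(e^{-2\Delta/\tau})$. The faster rate also follows from the largest coordinate alone. For $q\in Q_i$ and $p=\sigma_\tau(q)$, the distance from $p$ to the $i$th vertex of the simplex is at most $\sqrt2(1-p_i)\le\sqrt2(V-1)e^{-\Delta/\tau}$. The triangle inequality then yields $\varphi_{\SEM(\tau)}\le8(V-1)^2e^{-2\Delta/\tau}$.

\section{Conclusion}

The generalization theorem for SEM follows from rounding the loss on each cell and expanding one squared distance. Inequality~\eqref{eq:idea} does not involve the exponential form of the softmax. It therefore applies to any normalization into the simplex that preserves the position of the largest coordinate.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

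Let $P_n$ be the empirical distribution of $S$. The one result that we cite is the inequality of \citet[Theorem~1]{hoeffding}: for a fixed measurable set $A$ and $t>0$, the event $P(A)-P_n(A)>t$ has probability at most $e^{-2nt^2}$.

We begin with the generalization gap of a function that varies little on each cell.

\begin{lemma}\label{lem:gap}
Fix disjoint nonempty measurable cells $C_1,\dots,C_K$ of total $P$-measure $1$. Let $0<\delta\le1$ and $t=\sqrt{K\ln(2/\delta)/(2n)}$. With probability at least $1-\delta$,
\[
\EE_P[h]-\EE_{P_n}[h]\le\varepsilon+Bt
\]
holds simultaneously for all $\varepsilon\ge0$ and all measurable $h$ with values in $[0,B]$ that vary by at most $\varepsilon$ on each cell.
\end{lemma}

\begin{proof}
There are $2^K$ unions $A$ of cells. By Hoeffding's inequality, they all satisfy $P(A)-P_n(A)\le t$, except with probability at most $2^Ke^{-2nt^2}=\delta^K\le\delta$. Suppose that they do, and that every sample point lies in a cell, which holds almost surely. Put $m_k=\inf_{C_k}h\in[0,B]$, so that $m_k\le h\le m_k+\varepsilon$ on $C_k$. If $A$ is the union of the cells with $P(C_k)>P_n(C_k)$, then
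\[
\EE_P[h]-\EE_{P_n}[h]\le\varepsilon+\sum_{k=1}^Km_k\bigl(P(C_k)-P_n(C_k)\bigr)\le\varepsilon+B\bigl(P(A)-P_n(A)\bigr)\le\varepsilon+Bt.\qedhere
\]
\end{proof}

Next, we estimate the two diameters.

\begin{lemma}\label{lem:diam}
Let $\mu_\tau=1/(1+(V-1)e^{-\Delta/\tau})$. Then $\varphi_{\SEM(\tau)}\le1-\mu_\tau^2$ and $\varphi_{\base}\ge V$.
\end{lemma}

\begin{proof}
Take $q,q'\in Q_i$, and put $p=\sigma_\tau(q)$ and $p'=\sigma_\tau(q')$. The largest entry of $p$ is $p_i=1/(1+\sum_{j\ne i}e^{(q_j-q_i)/\tau})\ge\mu_\tau$, and so $\|p\|_2^2\le p_i\sum_jp_j=p_i$. The same holds for $p'$. Since $\langle p,p'\rangle\ge p_ip_i'$,
\[
\|p-p'\|_2^2\le p_i+p_i'-2p_ip_i'=1-p_ip_i'-(1-p_i)(1-p_i')\le1-\mu_\tau^2 .
\]
For the baseline, $(1,0,\dots,0)$ and $(0,-1,\dots,-1)$ lie in $Q_1$ because $\Delta\le1$, and their squared distance is $V$.
\end{proof}

The two lemmas give the theorem, which we recall.

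\mainthm*

\begin{proof}
Take as cells the $K=|\Ycal|V^L$ sets $Q_{k_1}\times\dots\times Q_{k_L}\times\{y\}$. They are disjoint and nonempty, and have total measure $1$ by (A3). If $(z,y)$ and $(z',y)$ share a cell, then summing over the $L$ rows gives $\|\sigma_f(z)-\sigma_f(z')\|_F^2\le L\varphi_f$. By (A1) and (A2), the function $h(z,y)=l(f(z),y)$ therefore takes values in $[0,B]$ and varies by at most $R\sqrt{L\varphi_f}$ on each cell. Lemma~\ref{lem:gap} is uniform in $h$ and $\varepsilon$, so it gives the first claim for both fitted models at once, with $c=B\sqrt{K/2}$.

As $\tau\to0$ we have $\mu_\tau\to1$, so $0\le\varphi_{\SEM(\tau)}\le1-\mu_\tau^2\to0$ by Lemma~\ref{lem:diam}. The same lemma gives $\varphi_{\SEM(\tau)}-\varphi_{\base}\le1-V$ for every $\tau>0$, and $1-V\le\frac34(1-V)<0$ because $V\ge2$.
\end{proof}

\end{document}
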